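\documentclass[10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{\bf Theorem}
\newtheorem{corollary}[theorem]{\bf Corollary}
\newtheorem{lemma}{\bf Lemma}
\newtheorem{definition}{\bf Definition}

\def\calP{{\cal P}}
\def\calK{{\cal K}}
\def\calM{{\cal M}}
\def\calA{{\cal A}}
\def\bE{\mathbf{E}}
\def\bX{\mathbf{X}}
\def\by{\mathbf{y}}
\def\bz{\mathbf{z}}
\def\one{\mathbf{1}}
\def\G{\overline{\Gamma}^{*}_k}
\def\dist{\mathrm{dist}}

\begin{document}

\title{Limits of the Two-Quantity Test\\ for Joint Typicality}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Ho's Markov lemma for countable alphabets rests on a test which verifies joint unified typicality of $k$ sequences from two quantities, a divergence and the joint entropy, instead of $2^k$. In this paper, the loss of tolerance in this test is bounded by an explicit function of the self-information, for every source of finite entropy. Under Ho's hypotheses, the same function bounds the loss in the Markov lemma. Both bounds are attained, up to a constant, by a suitable labeling of every distribution with finite entropy and infinite support. For that labeling, no test using the divergence and fewer than $2^k-1$ linear combinations of entropies has a better order. We also show that, on countably infinite alphabets, the jumps of a finite entropy vector under convergence in variational distance form exactly the almost entropic cone. It follows that a linear combination of entropies is lower semicontinuous if and only if it is always nonnegative, and that no algorithm decides, given $k$ and a combination, whether it can replace the joint entropy in the test for all sources. For densities with finite marginal entropies converging in variational distance, $k+1$ entropies are needed to control the others, and it is undecidable whether a given family of marginal entropies does so.
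\end{abstract}

\section{Introduction}
The Markov lemma of Berger \cite{Berger} is a standard step in achievability proofs for multiterminal problems. Ho \cite{Ho} extended it to countable alphabets by means of the unified typicality of Ho and Yeung \cite{HoYeung}. Other versions for infinite alphabets are given in \cite{Mitran}--\cite{Piantanida}. For $k$ random variables, unified typicality requires a divergence and $2^k-1$ entropy differences to be small. Ho showed that it is enough to check the divergence and the joint entropy \cite[Theorem~3]{Ho}, because conditional entropy is lower semicontinuous \cite[Lemma~6]{Ho}. We call this the \emph{two-quantity test}.

The argument in \cite{Ho} does not say how much tolerance is lost. We will show that a tolerance $\epsilon$ becomes a tolerance of order $\kappa_P(\epsilon)$, both in the test and in the Markov lemma, where $\kappa_P$ is defined in \eqref{eq:kappa}. This function is at least $\sqrt{\epsilon}$ and can vanish arbitrarily slowly. A matching lower bound holds for a suitable labeling of any distribution with finite entropy and infinite support. For that labeling, checking $2^k-2$ linear combinations of entropies gives no better order than checking one.

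We then ask which other quantities could be used. Ho and Yeung \cite{Discont} showed that the entropy of one variable can jump by any nonnegative amount along a convergent sequence of distributions. Shirokov \cite{Shirokov} proved that such jumps obey particular inequalities, such as subadditivity, even for quantum states. Convergence of a single differential entropy is treated in \cite{Godavarti}. We will determine the set of all simultaneous jumps of the $2^k-1$ entropies, for countably infinite alphabets and for densities. To our knowledge, neither this set nor the sharp loss of tolerance has been found before. The set of jumps identifies every linear extension of \cite[Lemma~6]{Ho} and \cite[Theorem~3]{Ho}. Our two undecidability results are then obtained by reduction from a theorem of Yashfe \cite{Yashfe}.

Section~\ref{se:def} fixes the notation and lists the known results that we use. The bounds on the tolerance are stated in Section~\ref{se:tol}, and the results on jumps in Section~\ref{se:jump}. Section~\ref{se:lem} collects some lemmas, and the theorems are proved in Sections~\ref{se:pf1} and~\ref{se:pf2}. Logarithms are taken to base $2$.

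\section{Unified Typicality and Entropy Vectors}\label{se:def}
Let $k\ge2$, $N=\{1,\ldots,k\}$ and $d=2^k-1$. A vector $v\in\mathbb{R}^d$ is indexed by the nonempty sets $S\subseteq N$, and $v(\emptyset)=0$. We write $\|\cdot\|$ for the maximum norm and $\one$ for the all-one vector.

A \emph{source} is a distribution $P=\{p(x)\}$ with finite entropy on a product of $k$ countable alphabets. Its marginals are $P_S$ and its \emph{entropy vector} is $h(P)=(H(P_S))_S$. A source is a \emph{labeling} of a distribution $W$ if it is the image of $W$ under a one-to-one map. When $P$ is fixed, we put
\[
\Delta(Q)=h(Q)-h(P),
\]
with components $\Delta_S(Q)$. The variational distance $V$ is the $L^1$ distance. Let $\imath_S(x)=-\log p_S(x_S)$ and $\imath=\imath_N$. Then $0\le\imath_S\le\imath$ and
\begin{equation}\label{eq:cross}
\begin{gathered}
\bE_Q[\imath_S]=H(Q_S)+D(Q_S\|P_S),\\
0\le D(Q_S\|P_S)\le D(Q\|P).
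\end{gathered}
\end{equation}

\medskip
\begin{definition}[\cite{Ho}, \cite{HoYeung}]
The unified jointly typical set $U^n_\gamma(P)$ consists of the sequences of length $n$ whose type $Q$ satisfies
\begin{equation}\label{eq:U}
D(Q\|P)+\sum_S|\Delta_S(Q)|\le\gamma.
\end{equation}
\end{definition}

An \emph{expression} is a linear functional on $\mathbb{R}^d$, i.e., a linear combination of entropies. A finite \emph{list} of expressions is regarded as a linear map $L$.

\medskip
\begin{definition}
A sequence of type $Q$ \emph{passes $L$ at level $\epsilon$} if $D(Q\|P)\le\epsilon$ and $\|L\Delta(Q)\|\le\epsilon$. The list \emph{verifies typicality} for $P$ if, for every $\gamma>0$, there is $\epsilon>0$ such that every sequence passing $L$ at level $\epsilon$ satisfies \eqref{eq:U}.
\end{definition}
\medskip

The two-quantity test is the case $Lv=v(N)$. For $0<\epsilon\le1$, call a function $g$ \emph{admissible} if $0\le g\le1$ and $\bE_P[g^2]\le\epsilon$, and let
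\begin{equation}\label{eq:kappa}
\kappa_P(\epsilon)=\sup_{g\ \mathrm{admissible}}\bE_P[g\,(1+\imath)].
\end{equation}
This is the dual form of Peetre's $K$-functional of $1+\imath$ for the pair $(L^1,L^2)$. It is defined for any discrete distribution with finite entropy and does not depend on the labeling.

The \emph{almost entropic cone} $\G$ is the closure of the set of entropy vectors of finitely supported sources. Its elements are nonnegative, monotone and submodular. Let $\calM_k$ be the space of \emph{modular} vectors $v(S)=\sum_{i\in S}a_i$ with real $a_i$. Those with all $a_i\ge0$ belong to $\G$. We use three published results.
\begin{itemize}
\item[F1)] $\G$ is a convex cone \cite{ZY97}.
\item[F2)] The linear map
\[
\tau v(S)=v(S)-\sum_{i\in S}\big(v(N)-v(N\setminus\{i\})\big)
\]
sends $\G$ into itself \cite[Theorem~1]{MC}. This is equivalent to Chan's theorem on balanced inequalities \cite{Chan}.
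\item[F3)] No algorithm decides whether the rank function of a given finite matroid is almost entropic \cite{Yashfe}.
\end{itemize}
Since $\tau$ vanishes on $\calM_k$ and $v-\tau v\in\calM_k$, F2 gives
\begin{equation}\label{eq:tight}
\G+\calM_k=\{v:\tau v\in\G\}.
\end{equation}
In particular, this convex cone is closed.

\section{Main Results}
\subsection{The Loss of Tolerance}\label{se:tol}

\begin{theorem}\label{th:loss}
a) Let $P$ be a source and $0<\epsilon\le1$. If $H(Q)<\infty$ and $D(Q\|P)\le\epsilon$, then for all $S$,
\[
-3\kappa_P(\epsilon)\le\Delta_S(Q)\le\Delta_N(Q)+3\kappa_P(\epsilon).
\]
b) Let $W$ have finite entropy and infinite support. For every $k\ge2$, there are a labeling $P$ of $W$ and constants $c,\epsilon_0>0$ with the following property. If $0<\epsilon\le\epsilon_0$ and $\|v\|\le c\,\kappa_P(\epsilon)$, then some $Q$ satisfies
\[
D(Q\|P)\le\epsilon\quad\mbox{and}\quad\Delta(Q)=v.
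\]
\end{theorem}

\medskip
\begin{corollary}\label{co:all}
For every source, a sequence passing the two-quantity test at level $\epsilon\le1$ satisfies \eqref{eq:U} with $\gamma=2^{k+2}\kappa_P(\epsilon)$. Conversely, take $P,c,\epsilon_0$ from Theorem~\ref{th:loss}b), any list $L$ of fewer than $2^k-1$ expressions, and $0<\epsilon\le\epsilon_0$. For all large $n$, some sequence of length $n$ passes $L$ at level $\epsilon$ and violates \eqref{eq:U} with $\gamma=\frac c2\kappa_P(\epsilon)$.
\end{corollary}
\begin{IEEEproof}
The first claim follows from Theorem~\ref{th:loss}a) and $\epsilon\le\kappa_P(\epsilon)$. For the second, choose $v\in\ker L$ with $\|v\|=c\,\kappa_P(\epsilon/2)$. By Lemma~\ref{lm:kappa} below, $\|v\|\ge c\,\kappa_P(\epsilon)/\sqrt2$. Apply Theorem~\ref{th:loss}b) at level $\epsilon/2$, and approximate $Q$ by types using Lemma~\ref{lm:types}.
\end{IEEEproof}
\medskip

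The Markov lemma in \cite{Ho} concerns a source $P=P_{XYZ}$ such that $X-Y-Z$ and, for a finite $C$ and all $y$,
\begin{equation}\label{eq:C}
\sum_x p(x|y)(\log p(x|y))^2<C.
\end{equation}
Given $(\by,\bz)$, the sequence $\bX$ is drawn from $\prod_i p(x_i|y_i)$.

\medskip
\begin{theorem}\label{th:markov}
a) Under these hypotheses, let $0<\eta\le\frac12$ and $\gamma=(46+10\sqrt C)\kappa_P(\eta)$. Then
\[
\Pr\{(\bX,\by,\bz)\in U^n_\gamma(P)\}\to1
\]
as $n\to\infty$, uniformly over $(\by,\bz)\in U^n_\eta(P_{YZ})$.

b) Let $P_Y$ have finite entropy and infinite support, and let $Z$ be constant. There are a function $X=f(Y)$ and $c'>0$ with the following property. For every small $\eta$ and all large $n$, some $(\by,\bz)\in U^n_\eta(P_{YZ})$ makes the above probability zero for $\gamma=c'\kappa_P(\eta)$.
\end{theorem}

\medskip\noindent\textbf{Remarks:}
\begin{itemize}
\item[i)] In part b), $\kappa_P=\kappa_{P_Y}$ and \eqref{eq:C} holds for every $C>0$. So the loss cannot be avoided by bounding higher moments in \eqref{eq:C}.
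\item[ii)] By Lemma~\ref{lm:kappa}, $\kappa_P(\eta)$ has order $\sqrt\eta$ if $\imath$ has finite variance. It has order $\eta^{1-1/r}$ if $p(j)\propto j^{-1}(\log j)^{-r-1}$ for $j\ge2$, where $1<r<2$. It can also vanish arbitrarily slowly. Hence no single rate is valid for all the sources covered by \cite[Theorem~1]{Ho}.
\end{itemize}

\subsection{Entropy Jumps}\label{se:jump}
Two cases are treated together.
\begin{itemize}
\item In the \emph{countable case}, $\calP$ is the set of sources on $\mathbb{N}^k$, and $\calK=\G$.
\item In the \emph{continuous case}, $\calP$ is the set of densities on $\mathbb{R}^k$ with $\int p_S|\log p_S|<\infty$ for all $S$. Here $H$ denotes differential entropy, and $\calK=\G+\calM_k$.
\end{itemize}

\medskip
\begin{theorem}\label{th:jump}
In either case, fix any $P\in\calP$.

a) If $Q_m\in\calP$ and $V(Q_m,P)\to0$, then $\dist(\Delta(Q_m),\calK)\to0$.

b) For every $v\in\calK$, there are $Q_m\in\calP$ such that $V(Q_m,P)\to0$ and $\Delta(Q_m)\to v$.
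\end{theorem}
\medskip

Call a list $L$ \emph{sufficient} at $P$ if, for $Q_m\in\calP$, the conditions $V(Q_m,P)\to0$ and $L\Delta(Q_m)\to0$ imply $\Delta(Q_m)\to0$. In these terms, \cite[Theorem~3]{Ho} says that the joint entropy is sufficient in the countable case.

\medskip
\begin{corollary}\label{co:lsc}
In either case, fix any $P\in\calP$.

a) For an expression $F$, the function $F(h(\cdot))$ on $(\calP,V)$ is lower semicontinuous at $P$ if and only if $F(h(Q))\ge0$ for all $Q\in\calP$.

b) A list $L$ is sufficient at $P$ if and only if $\ker L\cap\calK=\{0\}$. In particular, sufficiency does not depend on $P$.
\end{corollary}
\begin{IEEEproof}
By Lemma~\ref{lm:cone}, the condition in a) means that $F\ge0$ on $\calK$. Both conditions are therefore necessary by Theorem~\ref{th:jump}b). Now let $V(Q_m,P)\to0$ and choose $v_m\in\calK$ with $\Delta(Q_m)-v_m\to0$. If $F\ge0$ on $\calK$, then $\liminf F(\Delta(Q_m))\ge0$. If $\ker L\cap\calK=\{0\}$, then $\|Lv\|$ is bounded away from zero on the compact set $\{v\in\calK:\|v\|=1\}$. So $Lv_m\to0$ forces $v_m\to0$.
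\end{IEEEproof}
\medskip

Unified typicality uses the divergence rather than $V$. The set of jumps then depends on the source, and every closed convex subcone occurs.

\medskip
\begin{theorem}\label{th:div}
Let $J\subseteq\G$ be a closed convex cone. There is a source $P$, with all moments of $\imath$ finite, such that $J$ is exactly the set of limits of $\Delta(Q_m)$ along sources $Q_m$ with $D(Q_m\|P)\to0$.
\end{theorem}

\medskip
\begin{theorem}\label{th:tests}
a) A list $L$ verifies typicality for every source if and only if $\ker L\cap\G=\{0\}$. A list of marginal entropies has this property if and only if its index sets cover $N$. A single expression $F$ has it if and only if $F$ or $-F$ is positive on $\G\setminus\{0\}$.

b) No algorithm decides, given $k$ and one expression $F$ with integer coefficients, whether $F$ verifies typicality for every source.
\end{theorem}
\medskip

For densities, the joint entropy is no longer sufficient, and the covering rule has no computable replacement.

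\medskip
\begin{theorem}\label{th:dens}
Consider the continuous case.

a) Every sufficient list has at least $k+1$ expressions. The list $H(P_{\{1\}}),\ldots,H(P_{\{k\}}),H(P_N)$ is sufficient.

b) No algorithm decides, given $k$ and a family $\calA$ of nonempty subsets of $N$, whether the list $(H(P_S))_{S\in\calA}$ is sufficient.
\end{theorem}

\medskip\noindent\textbf{Remarks:}
\begin{itemize}
\item[i)] By Corollary~\ref{co:lsc}a), \cite[Lemma~6]{Ho} extends to every valid linear information inequality, including the non-Shannon ones, and to no other expression. Validity was recently shown to be undecidable \cite{Undec1}, \cite{Undec2}, so lower semicontinuity is undecidable too.
\item[ii)] Let $k=4$. Let $u$ be $2$ on singletons, $3$ on pairs other than $\{1,2\}$, and $4$ on the remaining nonempty sets. This vector is monotone and submodular but violates the Zhang--Yeung inequality \cite{ZY98}. The proof of Theorem~\ref{th:dens}b) turns it into a sufficient family on $12$ variables on which a nonzero submodular vector vanishes. Submodularity alone cannot prove this family sufficient.
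\end{itemize}

\subsection{Some Lemmas}\label{se:lem}
The first three lemmas concern discrete distributions with finite entropy.

\medskip
\begin{lemma}\label{lm:kappa}
a) The function $\kappa_P$ is nondecreasing, tends to $0$ as $\epsilon\to0$, and satisfies $\sqrt\epsilon\le\kappa_P(\epsilon)\le\sqrt2\,\kappa_P(\epsilon/2)$.

b) If $\bE[\imath^2]<\infty$, then $\kappa_P(\epsilon)=\Theta(\sqrt\epsilon)$. If $\Pr\{\imath>t\}=\Theta(t^{-r})$ with $1<r<2$, then $\kappa_P(\epsilon)=\Theta(\epsilon^{1-1/r})$.

c) If $\omega>0$ and $\omega(\epsilon)\to0$ as $\epsilon\to0$, then some $P$ with finite entropy and infinite support has $\kappa_P(\epsilon)/\omega(\epsilon)\to\infty$.
\end{lemma}
\begin{IEEEproof}
Monotonicity is clear. The constant $\sqrt\epsilon$ is admissible, and if $g$ is admissible at level $\epsilon$, then $g/\sqrt2$ is admissible at level $\epsilon/2$. By the Cauchy--Schwarz inequality, for every $t$,
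\[
\kappa_P(\epsilon)\le\sqrt{\epsilon\,\bE[(1+\imath)^2;\imath\le t]}+\bE[1+\imath;\imath>t].
\]
This gives the limit in a). It also gives the upper bounds in b), with $t=\infty$ and $t=\epsilon^{-1/r}$. For the remaining lower bound, take the indicator of $\{\imath>K\epsilon^{-1/r}\}$ with a large constant $K$.

For c), choose decreasing $\epsilon_j\in(0,2^{-j}]$, $j\ge1$, such that $\omega\le4^{-j}$ on $(0,\epsilon_j]$. Spread the mass $\epsilon_{j+1}$ evenly over a block of $2^{\ell_j}$ atoms, where $\ell_j=\lceil2^{-j}/\epsilon_{j+1}\rceil$. Put the remaining mass on one atom. The entropy is finite. For $\epsilon_{j+1}\le\epsilon\le\epsilon_j$, the indicator of block $j$ gives $\kappa_P(\epsilon)\ge2^{-j}\ge2^j\omega(\epsilon)$.
\end{IEEEproof}
\medskip

The next lemma splits a distribution into parts, each of which keeps the order of $\kappa$.

\medskip
\begin{lemma}\label{lm:split}
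Let $W$ have masses $w_1\ge w_2\ge\cdots>0$, and let $W_B$ be $W$ conditioned on a residue class $B$ modulo $d$. There is a constant $K$ such that $\kappa_W\le K\kappa_{W_B}$ on $(0,1]$.
\end{lemma}
\begin{IEEEproof}
Put $\lambda_j=3-\log w_j$. Since $3>2/\ln2$, the functions $w(3-\log w)$ and $w(3-\log w)^2$ increase on $(0,1]$. So $w_j\lambda_j$ and $w_j\lambda_j^2$ are nonincreasing in $j$.

Let $g$ be admissible for $W$. It is enough to bound $\sum_jw_jg(j)\lambda_j$. The indices below $\min B$ contribute $O(\sqrt\epsilon)$ by the Cauchy--Schwarz inequality. Every other index is $i+s$ with $i\in B$ and $0\le s<d$. Fix $s$ and define
\[
g'(i)=g(i+s)\frac{w_{i+s}\lambda_{i+s}}{w_i\lambda_i},\qquad i\in B.
\]
The two monotonicity properties give $0\le g'\le1$ and $w_ig'(i)^2\le w_{i+s}g(i+s)^2$. Hence $\sqrt\pi g'$ is admissible for $W_B$, where $\pi=W(B)$. Also $\lambda_i\le(3-\log\pi)(1-\log(w_i/\pi))$. Therefore,
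\begin{align*}
\sum_{i\in B}w_{i+s}g(i+s)\lambda_{i+s}&=\sum_{i\in B}w_ig'(i)\lambda_i\\
&\le\sqrt\pi\,(3-\log\pi)\,\kappa_{W_B}(\epsilon).
\end{align*}
Sum over $s$ and use $\sqrt\epsilon\le\kappa_{W_B}(\epsilon)$.
\end{IEEEproof}

\medskip
\begin{lemma}\label{lm:move}
Let $W$ have infinite support. There is $c>0$ such that, for all small $\epsilon$ and all $|s|\le c\,\kappa_W(\epsilon)$, some $R$ satisfies $D(R\|W)\le\epsilon$ and $H(R)=H(W)+s$.
\end{lemma}
\begin{IEEEproof}
Let $\sigma$ be the supremum of $\mathrm{Cov}_W(g,\imath)$ over admissible $g$. As $\imath$ is not constant, $b=\bE[(\imath-H(W))^+]$ is positive. Taking $g=\sqrt\epsilon$ on $\{\imath>H(W)\}$ and $g=0$ elsewhere gives $\sigma\ge b\sqrt\epsilon$. Every admissible $g$ has $\bE[g]\le\sqrt\epsilon$, so
\[
\kappa_W(\epsilon)\le\sigma+(1+H(W))\sqrt\epsilon\le\Big(1+\frac{1+H(W)}b\Big)\sigma.
\]
Choose an admissible $g$ with covariance at least $\sigma/2$. For $|t|\le\frac12$, let $R_t$ have masses $w(x)(1+t(g(x)-\bE[g]))$. By Jensen's inequality, $D(R_t\|W)\le\log(1+t^2\epsilon)\le\epsilon$. By \eqref{eq:cross},
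\[
H(R_t)-H(W)=t\,\mathrm{Cov}_W(g,\imath)-D(R_t\|W),
\]
which is continuous in $t$. When $\epsilon$ is small, $\epsilon\le\sigma/8$, and so this difference takes every value in $[-\sigma/8,\sigma/8]$.
\end{IEEEproof}
\medskip

In the following lemma, integrals are sums in the countable case, and $H_b$ is the binary entropy function.

\medskip
\begin{lemma}\label{lm:dom}
a) Let $P\in\calP$ and $0\le f_m\le p$ with $\alpha_m=\int f_m>0$. Then $f_m/\alpha_m\in\calP$. If $\alpha_m\to1$, then $h(f_m/\alpha_m)\to h(P)$.

b) Let $A,R\in\calP$ and $0\le\delta\le1$. Then $Q=(1-\delta)A+\delta R$ belongs to $\calP$, and
\[
\|h(Q)-(1-\delta)h(A)-\delta h(R)\|\le H_b(\delta).
\]
\end{lemma}
\begin{IEEEproof}
Let $\phi(t)=-t\log t$. From $\phi(tb)=t\phi(b)+b\phi(t)$, we get $|\phi(a)|\le|\phi(b)|+b$ for $0\le a\le b$. Thus $\phi(f_{m,S})$ is dominated by the integrable function $|\phi(p_S)|+p_S$. If $\alpha_m\to1$, then $f_{m,S}\to p_S$ in $L^1$. Dominated convergence, applied along almost everywhere convergent subsequences, gives $\int\phi(f_{m,S})\to H(P_S)$. Normalizing does not change the limit.

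In b), integrability follows from $0\le\phi(a)+\phi(b)-\phi(a+b)\le a+b$. Component $S$ of the vector inside the norm is the mutual information between $X_S$ and the coin which selects $A$ or $R$.
\end{IEEEproof}

\medskip
\begin{lemma}\label{lm:types}
If $P$ and $Q$ are sources and $D(Q\|P)<\infty$, there are types $Q_n$ of length $n$ such that $h(Q_n)\to h(Q)$ and $D(Q_n\|P)\to D(Q\|P)$.
\end{lemma}
\begin{IEEEproof}
If $Q$ has finite support, round its masses. Otherwise, condition $Q$ on finite sets increasing to its support. The entropies converge by Lemma~\ref{lm:dom}a), and the mean of $\imath$ converges by monotone convergence. By \eqref{eq:cross}, so does the divergence. A diagonal choice completes the proof.
\end{IEEEproof}
\medskip

The continuous case of the last lemma is a dual form of Chan's description of the inequalities for differential entropy \cite{Chan}.

\medskip
\begin{lemma}\label{lm:cone}
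In either case, the closure of $h(\calP)$ is $\calK$.
\end{lemma}
\begin{IEEEproof}
By Lemma~\ref{lm:dom}a), only distributions with bounded support need to be considered. This settles the countable case. For a density with bounded support, quantization \cite{Renyi} gives
\[
H(P_S)=\lim_{j\to\infty}\big(H(\lfloor2^jX_S\rfloor)-j|S|\big),
\]
where the entropy on the right is discrete. Since $\calK$ is closed, $h(P)\in\calK$. Conversely, let $Y$ take finitely many values in $\mathbb{Z}^k$. Put $X_i=2^{a_i}(Y_i+\xi_i)$, where the $\xi_i$ are uniform on $[0,1)$ and independent of each other and of $Y$. The differential entropy of $X_S$ is $H(Y_S)+\sum_{i\in S}a_i$, and these vectors are dense in $\calK$.
\end{IEEEproof}

\subsection{Proofs of Theorems~\ref{th:loss} and~\ref{th:markov}}\label{se:pf1}

\begin{IEEEproof}[Proof of Theorem~\ref{th:loss}]
a) Let $g=(1-q/p)^+$ on the support of $P$. Since $t\ln t-t+1\ge\frac12((1-t)^+)^2$ for $t\ge0$, we have $\bE_P[g^2]\le2\epsilon$. So $g/\sqrt2$ is admissible, and every $f$ with $0\le f\le\imath$ satisfies
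\[
\bE_Q[f]-\bE_P[f]\ge-\bE_P[g\,\imath]\ge-\sqrt2\,\kappa_P(\epsilon).
\]
Take $f=\imath_S$ and then $f=\imath-\imath_S$. By \eqref{eq:cross}, both $\Delta_S(Q)$ and $\Delta_N(Q)-\Delta_S(Q)$ are at least $-\sqrt2\,\kappa_P(\epsilon)-\epsilon\ge-3\kappa_P(\epsilon)$.

b) Number the atoms of $W$ in order of decreasing mass. Index the $d$ residue classes modulo $d$ by the nonempty sets $T\subseteq N$. Let $\pi_T$ be the mass of class $T$, and let $W_T$ be the conditional distribution on it. Label atom $j$ of class $T$ by
\[
x_i=\begin{cases}(T,j)&\mbox{if }i\in T,\\(T,0)&\mbox{if }i\notin T.\end{cases}
\]
This defines $P$. Form $Q$ by keeping the masses $\pi_T$ and replacing each $W_T$ by a distribution $R_T$ on the same class. The variable $X_S$ always reveals $T$. It reveals $j$ if $S$ meets $T$, and nothing more otherwise. Hence,
\begin{align*}
D(Q\|P)&=\sum_T\pi_TD(R_T\|W_T),\\
\Delta(Q)&=\sum_T\pi_T\big(H(R_T)-H(W_T)\big)e_T,
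\end{align*}
where $e_T(S)$ is $1$ if $S\cap T\ne\emptyset$ and $0$ otherwise.

The $d$ vectors $e_T$ form a basis of $\mathbb{R}^d$. Indeed, if $\sum_Ts_Te_T=0$, then subtracting the components at $N$ and $N\setminus A$ gives $\sum_{T\subseteq A}s_T=0$ for every $A$. By induction on $|A|$, all $s_T$ vanish.

By Lemmas~\ref{lm:split} and~\ref{lm:move}, there is $c_1>0$ such that, for small $\epsilon$, each difference $H(R_T)-H(W_T)$ can be given any value of modulus at most $c_1\kappa_W(\epsilon)$ while $D(R_T\|W_T)\le\epsilon$. These choices are independent. The resulting vectors $\Delta(Q)$ therefore cover a ball about $0$ of radius $c\,\kappa_W(\epsilon)=c\,\kappa_P(\epsilon)$, with $c>0$ independent of $\epsilon$.
\end{IEEEproof}
\medskip

\begin{IEEEproof}[Proof of Theorem~\ref{th:markov}]
a) Let $Q$ be the type of $(\bX,\by,\bz)$. Since $X-Y-Z$,
\[
D(Q\|P)\le\eta+G,
\]
where $G=\sum_{yz}q(yz)D(Q_{X|yz}\|P_{X|y})$. We first show that $\bE[G]\to0$ uniformly in $(\by,\bz)$.

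Suppose that $(y,z)$ occurs $m\ge1$ times, and let $X'$ be the output at one of these positions. By symmetry and Jensen's inequality given $X'$,
\begin{align*}
\bE[D(Q_{X|yz}\|P_{X|y})]&=\bE\Big[\log\frac{q(X'|yz)}{p(X'|y)}\Big]\\
&\le\bE\Big[\log\Big(1+\frac1{m\,p(X'|y)}\Big)\Big].
\end{align*}
The last logarithm is at most $1-\log p(X'|y)$, so the expectation is at most $1+\sqrt C$. For $m\ge4$, split according to whether $p(X'|y)\ge m^{-1/2}$ and use \eqref{eq:C}. This gives the further bound
\[
\beta(m)=\log(1+m^{-1/2})+4C/\log m.
\]
Let $A$ be a finite set of pairs with $P_{YZ}(A^c)\le\theta<1$. Data processing gives $Q_{YZ}(A^c)\log(1/\theta)\le\eta+1\le2$. The pairs in $A$ which occur at most $\sqrt n$ times have total frequency at most $|A|/\sqrt n$. So for $n\ge16$,
\[
\bE[G]\le(1+\sqrt C)\Big(\frac2{\log(1/\theta)}+\frac{|A|}{\sqrt n}\Big)+\beta(\sqrt n).
\]
Letting $n\to\infty$ and then $\theta\to0$ proves the claim. By Markov's inequality, $D(Q\|P)\le2\eta$ with probability tending to $1$ uniformly.

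The joint entropy is handled as in \cite[Lemmas~3 and~4]{Ho}. We have
\[
H(Q)-H(Q_{YZ})\le-\frac1n\sum_i\log p(X_i|y_i).
\]
The right side has variance at most $C/n$. Since $H(P_{X|Y=y})\le\sqrt C$, Pinsker's inequality bounds its mean by $H(P_{X|Y})+\sqrt{2C\eta}$. Also $H(Q_{YZ})\le H(P_{YZ})+\eta$ and $H(P)=H(P_{YZ})+H(P_{X|Y})$. By Chebyshev's inequality, $\Delta_N(Q)\le2\eta+\sqrt{2C\eta}$ with probability at least $1-C/(n\eta^2)$.

When both events occur, Theorem~\ref{th:loss}a) and Lemma~\ref{lm:kappa}a) bound the left side of \eqref{eq:U} by
\[
2\eta+7\big(3\sqrt2\,\kappa_P(\eta)+2\eta+\sqrt{2C\eta}\big)\le\gamma.
\]

b) Apply Theorem~\ref{th:loss}b) with $W=P_Y$ and $k=2$, and let $X$ be the first coordinate of the labeling. We obtain $Q$ with $D(Q_Y\|P_Y)\le\eta/2$, $H(Q_Y)=H(P_Y)$ and
\[
H(Q_X)-H(P_X)=c\,\kappa_P(\eta/2)\ge c\,\kappa_P(\eta)/\sqrt2.
\]
Let $\by$ have the type given by Lemma~\ref{lm:types}. For large $n$, we have $(\by,\bz)\in U^n_\eta(P_{YZ})$. The sequence $\bX$ is determined by $\by$, and the term for $X$ in \eqref{eq:U} exceeds $\frac c2\kappa_P(\eta)$. So we can take $c'=c/2$.
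\end{IEEEproof}

\subsection{Proofs of Theorems~\ref{th:jump} and~\ref{th:div}--\ref{th:dens}}\label{se:pf2}
The first proof combines two familiar devices. Removing the common part of two distributions is standard in continuity bounds for entropy (see, e.g., \cite{Winter}). Mixing in a distribution of large entropy with a small weight is used in \cite{Discont} and \cite{ZY97}.

\medskip
\begin{IEEEproof}[Proof of Theorem~\ref{th:jump}]
a) Let $\delta_m=V(Q_m,P)/2$. We may assume $0<\delta_m<1$. Let $A_m$ and $R_m$ be the normalizations of $\min(p,q_m)$ and $(q_m-p)^+$, so that
\[
Q_m=(1-\delta_m)A_m+\delta_mR_m.
\]
Lemma~\ref{lm:dom}a), applied to $P$, gives $h(A_m)\to h(P)$. Applied to $Q_m$, it gives $R_m\in\calP$. By Lemma~\ref{lm:dom}b),
\[
\Delta(Q_m)-\delta_mh(R_m)\to0,
\]
and $\delta_mh(R_m)\in\calK$ by Lemma~\ref{lm:cone}.

b) By Lemma~\ref{lm:cone}, there are $R_m\in\calP$ with $\|h(R_m)-mv\|\le1$. Take $Q_m=(1-\frac1m)P+\frac1mR_m$ and apply Lemma~\ref{lm:dom}b).
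\end{IEEEproof}
\medskip

\begin{IEEEproof}[Proof of Theorem~\ref{th:div}]
If $J=\{0\}$, take a point mass. Otherwise, choose $v_j\in J$ with $v_j(N)=1$ so that every $v\in J$ with $v(N)=1$ is the limit of a subsequence.

We use the type class construction of Chan and Yeung \cite{ChanYeung}. Let $R$ be a finitely supported source with rational masses. Let $U$ be uniform on the sequences of length $\ell$ and type $R$, each viewed as a $k$-tuple of sequences. By permutation symmetry, every marginal of $U$ is uniform on its support. Moreover, $h(U)/\ell\to h(R)$ as $\ell$ grows through the possible lengths. Hence there are such distributions $U_j$, with lengths $\ell_j\ge j^2$, for which $h(U_j)/\ell_j-v_j\to0$.

Let different $U_j$ use disjoint letters in every coordinate, and put $P=\sum_jw_jU_j$ with $w_j\propto2^{-\sqrt{\ell_j}}$. On the support of $U_j$, the vector $(\imath_S)_S$ has the constant value
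\[
a_j=h(U_j)-(\log w_j)\one,
\]
and $a_j/\ell_j-v_j\to0$. All moments of $\imath$ are finite because $\sum_j\ell_j^r2^{-\sqrt{\ell_j}}<\infty$ for every $r$.

Fix $t\ge0$. For large $j$, let $Q_j=(1-t/\ell_j)P+(t/\ell_j)U_j$. By convexity, $D(Q_j\|P)\le(t/\ell_j)\log(1/w_j)\to0$. By Lemma~\ref{lm:dom}b), $\Delta(Q_j)-tv_j\to0$. Thus every vector of $J$ is a limit.

Conversely, let $D(Q_m\|P)\to0$ and $\Delta(Q_m)\to v$. Let $q_{mj}$ be the mass that $Q_m$ gives to the support of $U_j$. Then $q_{mj}\to w_j$ for each $j$, and \eqref{eq:cross} gives $\sum_j(q_{mj}-w_j)a_j\to v$. So for fixed $M$,
\[
\sum_{j>M}q_{mj}a_j\to v^M:=v+\sum_{j>M}w_ja_j.
\]
Put $\rho_M=\sup_{j>M}\|a_j/\ell_j-v_j\|$, and take $M$ so large that $\rho_M\le\frac12$. Then $\ell_j\le2a_j(N)$ for $j>M$. Comparing the sum on the left with $\sum_{j>M}q_{mj}\ell_jv_j\in J$ gives
\[
\dist(v^M,J)\le2\rho_M\,v^M(N).
\]
As $M\to\infty$, we have $v^M\to v$ and $\rho_M\to0$. Hence $v\in J$.
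\end{IEEEproof}
\medskip

\begin{IEEEproof}[Proof of Theorem~\ref{th:tests}]
a) If $\ker L\cap\G=\{0\}$, then $L$ verifies typicality by Pinsker's inequality and Corollary~\ref{co:lsc}b). Otherwise, take a nonzero $v$ in the intersection and the source of Theorem~\ref{th:div} with $J=\G$. By Lemma~\ref{lm:types}, there are types $Q_m$ with $D(Q_m\|P)\to0$ and $\Delta(Q_m)\to v$. They eventually pass $L$ at every level but violate \eqref{eq:U} with $\gamma=\|v\|/2$.

A nonnegative, monotone, submodular vector which vanishes on a cover of $N$ is zero. If $i$ is not covered, then $e_{\{i\}}\in\G$ lies in the kernel. Finally, an expression has no zero on the convex set $\{v\in\G:v(N)=1\}$ exactly when it has constant nonzero sign there.

b) Let $u$ be the rank function of a connected matroid on $N$. We use the argument that $u$ spans an extreme ray of the cone of polymatroids, a fact due to Nguyen \cite{Nguyen}. Define
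\[
F_u(v)=\sum_{(I,S)}\Big[\Big(\sum_{i\in I}v(\{i\})-v(I)\Big)+\big(v(S)-v(I)\big)\Big],
\]
where $S\subseteq N$ and $I$ runs over the bases of $S$. Clearly $F_u(u)=0$.

For $v\in\G$, both terms in each bracket are nonnegative. So $F_u(v)=0$ implies $v(S)=\sum_{i\in I}v(\{i\})$ whenever $I$ is a basis of $S$. Any two elements $i,j$ lie in a common circuit $S$, which has both $S\setminus\{i\}$ and $S\setminus\{j\}$ as bases. Hence $v(\{i\})=v(\{j\})$, and $v$ is a nonnegative multiple of $u$. By part a), $F_u$ verifies typicality for every source if and only if $u\notin\G$.

A matroid is almost entropic exactly when all its connected components are, and one-element matroids are entropic. So F3 remains true for connected matroids with $k\ge2$, and the claim follows.
\end{IEEEproof}
\medskip

\begin{IEEEproof}[Proof of Theorem~\ref{th:dens}]
We apply Corollary~\ref{co:lsc}b). Every vector in $\calK$ is submodular.

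a) The space $\calM_k+\mathbb{R}\one$ has dimension $k+1$, and for each of its vectors $v$, either $v$ or $-v$ lies in $\calK$. A list of at most $k$ expressions vanishes on a nonzero vector of this space, so it is not sufficient. Next, let $v\in\calK$ vanish on $N$ and on all singletons. Then $v(S)\le0$ for all $S$, while $0=v(N)\le v(S)+v(N\setminus S)$. Hence $v=0$.

b) Let $u\in\mathbb{Z}^d$ be monotone, submodular and not modular. We construct a family which is sufficient if and only if $u\notin\G$. Since rank functions of connected matroids with $k\ge2$ are of this kind, the claim will follow from F3.

Enlarge $N$ to a disjoint union $E=N\cup A\cup B$ with $|A|=2$ and $|B|=u(N)+2$. For $S\subseteq E$, put
\[
w(S)=u(S\cap N)+|S\cap A|-|S\cap B|,
\]
and let $\calA=\{S\ne\emptyset:w(S)=0\}$. Note that $E\in\calA$. Write $\calK_E$ for the cone $\calK$ on the index set $E$.

If $u\in\G$, then $w$ is a nonzero vector of $\calK_E$ which vanishes on $\calA$. So $\calA$ is not sufficient.

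Conversely, suppose that a nonzero $v\in\calK_E$ vanishes on $\calA$. The function $\mu(S)=v(S)+v(E\setminus S)$ is submodular, and it is nonnegative because $v(E)=0$. Its zeros are therefore closed under intersection. For $a\in A$ and $b\in B$, both $\{a,b\}$ and its complement belong to $\calA$, so $\mu(\{a,b\})=0$. As $|A|,|B|\ge2$, intersecting two such pairs gives $\mu(\{e\})=0$ for every $e\in A\cup B$. For such $e$ and any $S$ not containing $e$, submodularity gives
\[
v(E)-v(E\setminus\{e\})\le v(S\cup\{e\})-v(S)\le v(\{e\}).
\]
The two ends are equal, so adding $e$ always adds $v(\{e\})$.

Since $v(\{a,b\})=0$, there is $t$ such that $v(\{a\})=t$ on $A$ and $v(\{b\})=-t$ on $B$. Adding $u(S)$ elements of $B$ to a nonempty $S\subseteq N$ produces a member of $\calA$, so $v(S)=tu(S)$. Therefore $v=tw$. Here $t\ne0$, and $t<0$ is impossible because $-u$ is not submodular. Thus $w\in\calK_E$.

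Restricting $w$ to $N$ gives $u\in\G+\calM_k$, and so $\tau u\in\G$ by \eqref{eq:tight}. Since $u$ is monotone, $u-\tau u$ is modular with nonnegative coefficients. By F1, $u\in\G$.
\end{IEEEproof}

\section{Conclusion}
For sources of finite entropy, the two-quantity test turns a tolerance $\epsilon$ into one of order at most $\kappa_P(\epsilon)$, and so does the Markov lemma under the hypotheses of \cite{Ho}. A suitable labeling of every such distribution with infinite support attains this order, even against tests with $2^k-2$ expressions. On countably infinite alphabets, the semicontinuity behind the test holds precisely for the valid linear information inequalities. For densities converging in variational distance, a sufficient list needs $k+1$ expressions, and the sufficient families of marginals cannot be recognized by any algorithm.

\end{document}
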